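# On Stability Thresholds of Leaky-Bucket Interleaved Regulators with Nonideal Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interleaved regulator (IR) of IEEE TSN reshapes several flows in a single FIFO queue. Thomas and Le Boudec showed that an IR that keeps the parameters of the sources can have unbounded delay when three or more upstream clocks are imperfectly synchronized. They also gave a cascade of rate and burst increases that prevents this. We study how large these increases must be, in their clock model, for leaky-bucket flows with variable packet sizes. When all upstream systems emit the same number of identically configured flows, we obtain the exact stability region and the exact growth rate of the delay, with and without synchronization. For unequal flows in a synchronized network with unchanged rates, we obtain an exact condition on the bursts. In particular, two upstream clocks destabilize every non-adapted IR. When flows are unequal and rates are increased, deciding instability is NP-hard. We also characterize the cascades that are stable in every topology. Without synchronization the known cascade is minimal, and with synchronization a burst increase of one time-error bound per hop suffices. In neither case can the parameters be independent of the hop.

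## I. Introduction

Time-sensitive networks use regulators to keep the burstiness of flows from growing along their paths. A per-flow regulator (PFR) has one queue per flow. An interleaved regulator (IR) has one queue for many flows and examines only the packet at its head. With ideal clocks, an IR that restores the original leaky buckets after a FIFO system adds nothing to the worst-case delay [2], [3].

Thomas and Le Boudec [1] showed that this property is fragile. For every synchronization precision $\Delta>0$, they constructed three or more sources whose delay in a non-adapted IR grows without bound [1, Prop. 10]. They also proved that raising the rate and the burst at every hop restores stability [1, Prop. 6]. Their second remedy, the asynchronous dual arrival-curve method (ADAM), uses the same parameters at every hop. They established it for PFRs and left its extension to IRs open.

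The cause of the instability is simple. Sources transmit in turn, each while its clock runs fast. The IR needs slightly more time to release each turn than the source took to send it, and the excesses add up in the shared queue. However, a clock that has run fast must later lose its lead, and an emptied bucket must refill. An exact analysis has to account for both kinds of recovery.

Our contributions, all for leaky-bucket flows with variable packet sizes, are:

- For $n$ upstream systems that each emit the same number of identically configured flows, we prove that the IR is stable if and only if its shaping curve lies above an explicit *critical curve*. We also find the exact growth rate of the delay. This covers every $n$, every rate and burst, and both time models (Proposition 2). For unequal flows, we give a sufficient condition with a delay bound (Proposition 1).

- We characterize the cascades of parameters that are stable in every topology (Proposition 3). It follows that ADAM does not extend to IRs with a topology-independent margin. In a synchronized two-hop network, we show that the margin must grow linearly with the number of flows (Proposition 6).

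- For synchronized networks with unchanged rates, we give an exact condition for unequal flows (Proposition 4). A non-adapted IR is unstable exactly when its flows come from at least two clocks. For general rates and unequal flows, deciding instability is NP-hard (Proposition 5).

- The worst-case penalty of a synchronized non-adapted PFR was known to lie between $\Delta$ and $4\Delta$ [1, Props. 8, 9]. We show that $4\Delta$ is attained when the upstream delay is large enough (Proposition 7).

Sections II and III give related work and background, and Section IV gives the model. Section V contains our toolbox. Section VI presents the results common to both time models, and Section VII those specific to synchronized networks. Section VIII concludes. Proofs are in the Appendix.

## II. Related Work

Specht and Samii introduced the IR [2]. Le Boudec gave its max-plus description and the general shaping-for-free theorem [3].

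The closest work is [1], from which we take the time model and the network model. The idea of sources that take turns with accelerated clocks also comes from [1]. That construction uses at least three sources, bursts of one packet, and a rate chosen according to the clock parameters. It gives a lower bound on the growth rate of the delay. Instability due to clocks was studied by simulation in [4].

An IR can also be unstable with ideal clocks, after packet elimination [5] or after a non-FIFO system [5], [6]. Increasing the rate or the burst is examined as a remedy in [7], for networks with redundancy. No service curve of the IR explains its shaping-for-free property [6], so we work with packet dates.

For length-rate-quotient IRs with ideal clocks, Jiang proved a delay bound when the ratios of arrival rate to shaping rate sum to at most one [8, Thm. 2]. The first term of our load bound is the token-bucket counterpart of this sum. For $N$ equal flows, that condition alone requires multiplying the rates by $N$.

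Our hardness result uses the NP-hardness of pinwheel covering, proved by Kleinberg and Mishra [9].

## III. Time-Sensitive Networks With Interleaved Regulators

Packets are numbered in FIFO order. For packets $m\le i$ of the same flow, let $L[m,i]$ be the total size of the packets of this flow from $m$ to $i$ inclusive. A flow with dates $T_i$ has the leaky-bucket arrival curve of rate $r$ and burst $b$ if and only if
$$L[m,i]\le b+r(T_i-T_m)$$
for all such $m\le i$ [3, Thm. 1]. We then say that it *conforms to* $(r,b)$.

An IR is configured with a rate $R_f$ and a burst $B_f$ for each flow $f$. Let $A_i$ and $E_i$ be the arrival and release dates of packet $i$, read on the clock of the IR. If $i$ belongs to $f$, then [3]
$$E_i=\max\Big\{A_i,\;E_{i-1},\;\max_{m<i,\ m\text{ in }f}\Big(E_m+\frac{L[m,i]-B_f}{R_f}\Big)\Big\},\tag{1}$$
with $E_0=-\infty$. On this clock, each output flow conforms to $(R_f,B_f)$. If all input flows already conform, no packet is delayed. A PFR is an IR with one flow. We write $|x|^+=\max(0,x)$.

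## IV. System Model

### A. Time Model

A clock is a continuous, strictly increasing function $h$ of true time (TAI). For an interval $I=[\tau,\tau']$, let $|I|=\tau'-\tau$ and $h(I)=h(\tau')-h(\tau)$. Unless stated otherwise, $\rho>1$, $\eta\ge0$ and $\Delta>0$.

In the *non-synchronized* model, any two clocks $h,h'$, TAI included, satisfy
$$h(I)\le\rho\,h'(I)+\eta\quad\text{for every interval }I.\tag{2}$$
In the *synchronized* model, they also satisfy
$$|h(\tau)-h'(\tau)|\le\Delta\quad\text{for every }\tau.\tag{3}$$
These are the two models of [1, Sec. IV], and we call such clocks *admissible*. To treat both models together, we set
$$(\lambda,\xi)=\begin{cases}(\rho,\eta)&\text{non-synchronized,}\\(1,\Delta)&\text{synchronized.}\end{cases}$$
Numerical applications use the TSN values of [1]: $\rho=1+2\cdot10^{-4}$, $\eta=4$ ns and $\Delta=1\ \mu$s.

### B. Network Model

A *hop* consists of $n$ upstream systems with clocks $h_1,\dots,h_n$, a lossless FIFO element $S$ with TAI delay at most $D$, and an IR with clock $h_0$. There are finitely many flows. Flow $f$ is emitted by one upstream system and conforms to $(r_f,b_f)$ on the clock of that system. All rates and bursts are positive. The IR is *non-adapted* if $(R_f,B_f)=(r_f,b_f)$ for all $f$.

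Packets of $f$ may have any size up to some $\ell_f\le\min(b_f,B_f)$. Simultaneous packets may be numbered in any order, and finitely many packets are sent before any given time.

Packet $i$ enters $S$ at true time $a_i$ and leaves the IR at true time $e_i$, so $E_i=h_0(e_i)$. The hop is *stable* if the delay $e_i-a_i$ has a finite bound, valid for all admissible clocks and all conforming traffic. Its *divergence* is the supremum, over all infinite trajectories, of
$$\limsup_{i\to\infty}\frac{E_i-A_i}{A_i}.$$
By (2), a hop with positive divergence has a trajectory with unbounded TAI delay.

In a *network*, each flow leaves its source $\mathrm{Reg}_0$ and crosses $S_1,\mathrm{Reg}_1,S_2,\mathrm{Reg}_2,\dots$. Every source and regulator has its own clock. As in [1], flows that share an IR also share the preceding element, which is FIFO for them. Each element is assumed to have a finite TAI delay bound when its input flows conform to the parameters of their previous regulators. Within this bound, it may delay packets arbitrarily.

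## V. Toolbox for Interleaved Regulators With Nonideal Clocks

### A. Results on Release Dates

A *segment* is a pair $m<i$ of packets of one flow $f$. Its *interval* is $[a_m,a_i]$, its *volume* is $L[m,i]$, and its *weight* is $(L[m,i]-B_f)/R_f$.

A *chain* in $[m,i]$ is a possibly empty sequence of segments $(m_k,i_k)$ with
$$m\le m_1<i_1<m_2<\dots<i_K\le i.$$
Its weight is the sum of the weights of its segments. The next lemma is the usual path expansion of a max-plus recursion, applied to (1).

**Lemma 1** (Chain formula). *$E_i$ is the maximum of $A_m+w$ over all $m\le i$ and all weights $w$ of chains in $[m,i]$. In the synchronized model, if every chain in every $[m,i]$ has weight at most $a_i-a_m+c$, then the delay is at most $D+2\Delta+c$.*

### B. Results on Clocks

Define
$$\rho_n=\frac{n\rho}{\rho+n-1},\qquad\eta_n=\frac{(n-1)\eta}{\rho+n-1},$$
$$\varphi_n(u)=\min\{u+\xi,\ \rho_nu+\eta_n,\ nu\}.$$
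Note that $1\le\rho_n\le n$ and $\varphi_1(u)=u$.

We compare the upstream clocks with two virtual clocks. The first is their mean $\bar h=\frac1n\sum_{j=1}^nh_j$. The second is $g=\min(h_1,\dots,h_n)$ in the synchronized model and $g=\rho h_0$ in the non-synchronized model.

**Lemma 2** (Reference clocks). *For $1\le j\le n$ and every interval $I$,*
$$h_j(I)\le g(I)+\xi,\qquad h_j(I)\le\rho_n\bar h(I)+\eta_n,\qquad h_j(I)\le n\bar h(I).$$
*In the synchronized model, also $h_j(I)\le\rho g(I)+\eta$.*

The clocks can approach these limits one after the other, indefinitely. Given $t>0$, *slot* $k$ is the true-time interval $[kt,(k+1)t]$.

**Lemma 3** (Rotating clocks). *Let $n\ge2$, $u=\lambda t$, $u\le x\le\varphi_n(u)$ and $x<nu$. There are admissible clocks, with $h_0$ equal to TAI, such that each $h_j$, $1\le j\le n$, advances linearly by $x$ over every slot $k\equiv j\pmod n$, and by $nu$ over any $n$ consecutive slots.*

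### C. Results on Traffic

An $(r,b)$-*batch* of volume $V$, started at local time $\theta$, is a sequence of packets of total size $V$. The packet that brings the cumulative size to $c$ is sent at local time $\theta+|c-b|^+/r$. The batch thus lasts $|V-b|^+/r$ in local time.

**Lemma 4** (Batches).

*(a) A flow made of $(r,b)$-batches conforms to $(r,b)$ if each batch of volume $V$ starts at least $V/r$ before the next one, in local time.*

*(b) Let $h_0$ be TAI. Suppose that the traffic consists of one batch within each slot, from some slot on, and that the batch in slot $k$ belongs to flow $f_k$ and has volume $V_k>B_{f_k}$. If the numbers $(V_k-B_{f_k})/R_{f_k}$ have long-run average $w$, then the divergence is at least $w/t-1$, whatever the element $S$.*

### D. Results on Delays

**Proposition 1** (Load bound). *For each flow $f$, choose $p_f,q_f,s_f,z_f\ge0$ with sum $1$ such that*
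$$(1-p_f)b_f+r_f(q_f\xi+s_f\eta_n)\le B_f.\tag{4}$$
*Let $C=\sum_fp_fb_f/R_f$ and*
$$U=\sum_f\frac{p_fr_f}{R_f}+\max_f\frac{q_fr_f}{R_f}+\max_f\frac{(\rho_ns_f+nz_f)r_f}{R_f}.$$
*The divergence is at most $|\lambda U-1|^+$. If $\lambda U\le1$, the hop is stable. Its delay is then at most $D+4\Delta+C$ in the synchronized model and $\rho^2D+(2+\rho)\eta+\rho C$ in the non-synchronized model.*

The proof is in Appendix B. Minimizing $U$ is a linear program.

**Remark:** The proof also covers ideal clocks ($\rho=1$, $\eta=\Delta=0$). There, $q_f=1$ gives shaping-for-free, and $p_f=1$ gives the token-bucket counterpart of Jiang's condition. Intermediate values handle flows whose burst exceeds the configured one.

## VI. Stability With and Without Synchronization

### A. Exact Stability Region of a Symmetric Hop

A hop is *symmetric* if each of its $n\ge1$ systems emits $P\ge1$ flows, and all $N=nP$ flows have the same parameters $(r,b,R,B)$. Its *critical curve* is
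$$\kappa(t)=\min\{Nr\lambda t,\ b+r\varphi_n(\lambda t)\}.$$
The following is our main result.

**Proposition 2** (Stability region and divergence). *In either time model, and whatever the element $S$, a symmetric hop is stable if and only if*
$$B+Rt\ge\kappa(t)\quad\text{for all }t>0.$$
*Its divergence equals $|\Lambda-1|^+$, where*
$$\Lambda=\sup_{t>0}\frac{\kappa(t)-B}{Rt}.$$
*If $B=b$, then $\Lambda=W^*r/R$, where, with $\beta=b/r$,*
$$W^*=\lambda\min\Big\{\frac{\beta+N\xi}{\beta+\xi},\ \frac{\rho_n\beta+N\eta_n}{\beta+\eta_n},\ n\Big\}.\tag{5}$$

The proof is in Appendix C. Intuitively, $\kappa(t)$ is the limit on the volume that a flow can send in each turn when the $N$ flows take turns of length $t$. The first term of $\kappa$ accounts for refilling the bucket, and the second for the clocks. The proposition says that no irregular schedule makes the delay grow faster than such rotations. When the hop is stable, Proposition 1 gives a delay bound.

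**Remark:** The adversary needs only packet sizes in $(\ell/2,\ell]$, where $\ell$ is the maximum size. If all packets must have size $\ell$, the upper bounds remain valid but need not be tight. The synchronized non-adapted hop with $n\ge2$ is still unstable in that case. Indeed, $\kappa(t)=b+r(t+\Delta)$ for large $t$, and one can choose $t$ so that a multiple of $\ell$ lies strictly between $b+rt$ and $\kappa(t)$. This multiple then serves as the batch volume in the proof.

**Numerical Application to TSN:** For $B=b$ and $\beta=1$ ms, the least stabilizing rate increase $W^*-1$ is:

| Hop | Synchronized | Non-synchronized |
|---|---|---|
| $n=2$, $P=1$ | 102 ppm | 204 ppm |
| $n=4$, $P=25$ | 447 ppm | 596 ppm |

These values are also the divergences of the non-adapted IR, in $\mu$s per second. The construction in [1, Prop. 10] gives $\sqrt\rho-1\approx100\ \mu$s per second. In the second row, multiplying the rate by $\rho$ without raising the burst does not suffice, even under tight synchronization.

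### B. Exact Condition for a Cascade

A *cascade* is a sequence $(R_k,B_k)_{0\le k\le H}$. A flow *uses* it if its source conforms to $(R_0,B_0)$, it crosses at most $H$ regulators, and its $k$th regulator is configured with $(R_k,B_k)$. The cascade is *safe* if every network whose flows all use it has bounded delays. Let
$$\psi(t)=\begin{cases}\rho t+\eta&\text{non-synchronized,}\\\min\{\rho t+\eta,\ t+\Delta\}&\text{synchronized.}\end{cases}$$

**Proposition 3** (Safe cascades). *A cascade is safe if and only if*
$$B_k+R_kt\ge B_{k-1}+R_{k-1}\psi(t)\quad\text{for all }t\ge0,\ 1\le k\le H.\tag{6}$$
*Delays remain bounded if different flows use different safe cascades. In the synchronized model, each hop then has delay at most $D+4\Delta$.*

The proof is in Appendix D. The proposition has three consequences.

- Without synchronization, (6) means $R_k\ge\rho R_{k-1}$ and $B_k\ge B_{k-1}+\eta R_{k-1}$. Sufficiency is due to [1, Prop. 6]. Necessity shows that this cascade is minimal, up to rounding.

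- With synchronization, one can keep $R_k=R_0$, and the least safe bursts are then $B_k=B_0+kR_0\Delta$. Changing the clock of the arrival curve with [1, Table II] gives $2R_0\Delta$ per hop at the same rate.

- If $(R_2,B_2)=(R_1,B_1)$, then (6) fails, because $\psi(t)>t$ for $t>0$. No hop-independent configuration is therefore safe for $H\ge2$, however large its margins.

## VII. Synchronized Networks With Regulators

### A. Unequal Flows at Their Nominal Rates

**Proposition 4** (Exact burst condition). *Consider any hop in the synchronized model with $R_f=r_f$ for all $f$, and let $\delta_f=(B_f-b_f)/r_f$. The hop is stable if and only if, for all distinct flows $f,f'$,*
$$\delta_f+\delta_{f'}\ge\begin{cases}2\Delta&\text{if they come from different systems,}\\0&\text{otherwise.}\end{cases}$$
*The delay is then at most $D+2\Delta+|2\Delta-\min_f\delta_f|^+$. Otherwise the divergence is positive, whatever the element $S$.*

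The proof is in Appendix E. With $\delta_f=0$, it shows that a non-adapted IR is unstable if and only if its flows come from at least two systems. This extends [1, Prop. 10] from three sources to two, and from one constructed example to all leaky buckets and all bounded-delay FIFO elements.

### B. Unequal Flows at General Rates

Propositions 2 and 4 have no common generalization to all hops that can be tested in polynomial time, unless P = NP.

**Proposition 5** (Hardness). *Fix rationals $\rho>1$ and $0\le\eta<2\Delta$. In the synchronized model, it is NP-hard to decide whether a hop with rational parameters, written in binary, is unstable. This holds even with two upstream systems, a common source rate, a common larger shaping rate, and a common positive burst increase.*

The proof is in Appendix F. The margins are chosen so that the delay diverges only if the flows take long runs of turns of nearly one fixed length. Their refill times then encode a scheduling problem.

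### C. The Margin Needed by ADAM With Interleaved Regulators

Consider $N\ge2$ flows that conform to $(r,b)$ at their sources. Each flow crosses its own FIFO element, with TAI delay anywhere in $[0,J]$, and then its own regulator. All flows then cross a common element $S$ and a common IR. Every regulator uses the same parameters $(R,B)$, with $R\ge r$ and $b\le B<b+rJ$. Define
$$W(J)=1+(N-1)\Big(1-\frac{B}{b+rJ}\Big).$$

**Proposition 6** (Hop-independent parameters). *In the synchronized model, this network has unbounded delay if $R/r<W(J)$, and bounded delay if $R/r\ge W(J+6\Delta)$.*

The proof is in Appendix G. The lower threshold does not depend on the clock parameters, so better clocks do not reduce it.

**Numerical Application to TSN:** Take $N=100$, $B=b$, $b/r=1$ ms and $J=100\ \mu$s. The least stabilizing ratio $R/r$ lies between $10$ and $10.5$. With PFRs, ADAM needs only $\rho^2\approx1.0004$ [1].

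### D. Exact Delay Penalty of Non-Adapted PFRs

**Proposition 7** (Tightness of the $4\Delta$ penalty). *In the synchronized model, let one flow cross a constant TAI delay $D\ge\Delta(\rho+1)/(\rho-1)$ and then a non-adapted PFR. Its worst-case delay is exactly $D+4\Delta$.*

The proof is in Appendix H. The upper bound is due to [1, Prop. 9].

## VIII. Conclusion

We have determined when a leaky-bucket IR with nonideal clocks is stable in three settings: symmetric hops, synchronized hops at nominal rates, and cascades required to work in every topology. For general hops, we have given a sufficient condition and shown that the exact question is NP-hard under synchronization. In a synchronized network, adding $r\Delta$ to the burst of each flow of rate $r$ at each hop is enough.

Our lower bounds use adversarial clocks and instantaneous bursts, as the model allows. Line-rate constraints or fixed packet sizes may enlarge the stability regions, and we have not determined by how much.

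## References

[1] L. Thomas and J.-Y. Le Boudec, "On time synchronization issues in time-sensitive networks with regulators and nonideal clocks," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 4, no. 2, art. 27, 2020. arXiv:2002.04269.

[2] J. Specht and S. Samii, "Urgency-based scheduler for time-sensitive switched Ethernet networks," in *Proc. ECRTS*, pp. 75–85, 2016.

[3] J.-Y. Le Boudec, "A theory of traffic regulators for deterministic networks with application to interleaved regulators," *IEEE/ACM Trans. Netw.*, vol. 26, pp. 2721–2733, 2018.

[4] G. Aguirre Rodrigo, "Simulation of instability in time-sensitive networks with regulators and imperfect clocks," Master's thesis, UPC and EPFL, 2020.

[5] L. Thomas, A. Mifdaoui and J.-Y. Le Boudec, "Worst-case delay bounds in time-sensitive networks with packet replication and elimination," arXiv:2110.05808, 2021.

[6] L. Thomas and J.-Y. Le Boudec, "Network-calculus service curves of the interleaved regulator," arXiv:2305.18036, 2023.

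[7] "Asynchronous traffic shaping and redundancy: Avoiding unbounded latencies in in-car networks," arXiv:2504.01946, 2025.

[8] Y. Jiang, "Some properties of length rate quotient shapers," arXiv:2107.05021, 2021.

[9] R. Kleinberg and A. Mishra, "NP-hardness and a PTAS for the pinwheel problem," arXiv:2604.13974, 2026.

[10] R. Holte, A. Mok, L. Rosier, I. Tulchinsky and D. Varvel, "The pinwheel: A real-time scheduling problem," in *Proc. HICSS*, 1989.

## Appendix

### A. Proofs of Lemmas 1–4

*Proof of Lemma 1.* By (1), $E_m\ge A_m$, the sequence $E$ is nondecreasing, and it increases across each segment by at least the weight of that segment. Hence $E_i\ge A_m+w$ for every chain in $[m,i]$.

The reverse inequality follows by induction on $i$. If $E_i=A_i$, take the empty chain. If $E_i=E_{i-1}$, take the chain for $i-1$. Otherwise $E_i$ equals $E_{m'}$ plus the weight of a segment $(m',i)$ of some flow $f$. Append this segment to the chain for $m'$. If that chain already ends at $m'$, merge the two segments. Merging adds $(B_f-L[m',m'])/R_f\ge0$ to the weight.

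The last claim follows from $A_m\le a_m+D+\Delta$ and $e_i\le E_i+\Delta$. ∎

*Proof of Lemma 2.* Put $x=h_j(I)$. Every other upstream clock advances over $I$ by at least $0$, and by at least $(x-\eta)/\rho$. Thus $n\bar h(I)\ge x$ and $n\bar h(I)\ge x+(n-1)(x-\eta)/\rho$. These are the two bounds involving $\bar h$.

Without synchronization, $x\le g(I)+\xi$ is (2). With synchronization, write $I=[\tau,\tau']$. Then $h_j(\tau')\le g(\tau')+\Delta$ and $h_j(\tau)\ge g(\tau)$, so $x\le g(I)+\Delta$.

Finally, choose $j'$ with $g(\tau')=h_{j'}(\tau')$. Then $g(I)\ge h_{j'}(I)$, and (2) gives $x\le\rho g(I)+\eta$. ∎

*Proof of Lemma 3.* Let $\chi$ be the $nt$-periodic function that rises linearly from $0$ to $x-u$ on $[0,t]$ and falls linearly to $0$ on $[t,nt]$. Put
$$h_j(\tau)=\lambda\tau+\chi(\tau-jt).$$
This clock advances by $x$ in the slots $k\equiv j$, and by $y=(nu-x)/(n-1)$ in every other slot. We have $0<y\le x$. The condition $x\le\rho_nu+\eta_n$ is equivalent to $x-\rho y\le\eta$.

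Let $j\ne j'$ be upstream indices. The function $h_j-\rho h_{j'}$ decreases outside the slots $k\equiv j$, and changes linearly by $x-\rho y$ over each of these slots. Over a full period it changes by $(1-\rho)nu<0$. After full periods are removed from an interval, the remainder meets the slots $k\equiv j$ in total length at most $t$. Hence
$$h_j(I)-\rho h_{j'}(I)\le|x-\rho y|^+\le\eta.$$
So (2) holds among the upstream clocks.

Next, $\bar h(I)=\lambda|I|$. Averaging (2) over the upstream clocks gives
$$|I|\le\bar h(I)\le\rho h_j(I)+\eta,\qquad h_j(I)\le\rho\bar h(I)+\eta.$$
In the synchronized model $\lambda=1$, so (2) also holds with TAI. Condition (3) follows from $0\le\chi\le\Delta$. In the non-synchronized model, the remaining inequality $h_j(I)\le\rho|I|+\eta$ follows from $0\le\chi\le\eta$. ∎

*Proof of Lemma 4.* (a) Consider a packet of size $L$ and cumulative size $c$, sent at local time $T$ in a batch started at $\theta$. Since $L\le\min(b,c)$,
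$$c-b\le r(T-\theta)\le c-L.$$
Use primes for the same or a later packet. The volume from the first packet to the second is at most
$$r(\theta'-\theta)+c'-(c-L)\le b+r(T'-T).$$

(b) Number the packets batch by batch. Each batch has at least two packets, since $V_k>B_{f_k}\ge\ell_{f_k}$. The first $K$ batches therefore form a chain. For the last packet $i$ of this chain, Lemma 1 gives $E_i\ge Kw-o(K)$. The delay of $S$ is bounded, so $A_i=Kt+O(1)$. ∎

### B. Proof of Proposition 1

Fix a chain in $[m,i]$ and let $I=[a_m,a_i]$. Put $T=|I|+2\Delta$ in the synchronized model and $T=\rho h_0(I)+\eta$ otherwise. Each of $h_j(I)$, $\bar h(I)$ and $g(I)$ is at most $T$.

A segment of a flow $f$ from system $j$, with interval $I_k$ and volume $V$, satisfies $V\le b_f+r_fh_j(I_k)$. Apply the first three bounds of Lemma 2 to $q_fV$, $s_fV$ and $z_fV$ respectively. With (4), this gives
$$V-B_f\le p_fV+q_fr_f\,g(I_k)+(\rho_ns_f+nz_f)r_f\,\bar h(I_k).$$
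The intervals $I_k$ lie in $I$ and have disjoint interiors, and $g$ and $\bar h$ are increasing. The segments of $f$ share no packet, so their volumes sum to at most $b_f+r_fT$. Dividing by $R_f$ and summing over the chain bounds its weight by
$$w\le C+UT.\tag{7}$$

In both models, $T\le\lambda(A_i-A_m)+O(1)$, with a constant that depends only on $D,\rho,\eta,\Delta$. Lemma 1 and (7) give
$$E_i-A_i\le|\lambda U-1|^+(A_i-A_1)+O(1),$$
which bounds the divergence.

Now suppose $\lambda U\le1$. In the synchronized model, apply Lemma 1 with $c=C+2\Delta$. In the non-synchronized model, $A_m\le h_0(a_m)+\rho D+\eta$, so
$$E_i-h_0(a_i)\le\rho D+\eta+C+U\eta.$$
By (2), $e_i-a_i\le\rho(E_i-h_0(a_i))+\eta$. Since $\rho U\le1$, the stated bound follows. ∎

### C. Proof of Proposition 2

We have $0<\Lambda<\infty$, because $\kappa$ is unbounded and $\kappa(t)\le Nr\lambda t$. The stability condition in the statement is $\Lambda\le1$.

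*Upper bound.* The curve $\kappa$ is the minimum of four affine functions. Their (intercept, slope) pairs are
$$(0,Nr\lambda),\quad(b+r\xi,r\lambda),\quad(b+r\eta_n,r\lambda\rho_n),\quad(b,r\lambda n).$$
We claim that their convex hull meets the quadrant $(-\infty,B]\times(-\infty,\Lambda R]$.

Suppose it does not. Strict separation gives a linear form that is larger at all four points than at $(B,\Lambda R)$. Its coefficients $c_0,c_1$ are nonnegative, since the form is bounded above on the quadrant. After a small perturbation, both are positive. Then $t=c_1/c_0$ satisfies $\kappa(t)>B+\Lambda Rt$, contrary to the definition of $\Lambda$.

Let $p,q,s,z$ be the convex coefficients of a common point, and use them for every flow in Proposition 1. The inequality on the intercept is (4). The inequality on the slope reads
$$\lambda U=\frac{r\lambda}{R}(Np+q+\rho_ns+nz)\le\Lambda.$$
Thus the divergence is at most $|\Lambda-1|^+$, and the hop is stable if $\Lambda\le1$.

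*Adversarial clocks.* Take $t>0$ and $V$ with $B<V<\kappa(t)$. Put $u=\lambda t$ and $x=\max\{u,(V-b)/r\}$. If $n\ge2$, then $u\le x\le\varphi_n(u)$ and $x<nu$, and we use the clocks of Lemma 3. If $n=1$, then $x=u$, and we use $h_1(\tau)=\lambda\tau$ and $h_0(\tau)=\tau$.

*Adversarial traffic.* Number the flows modulo $N$ so that flow $f$ belongs to system $f\bmod n$. At the start of slot $k$, flow $k\bmod N$ begins an $(r,b)$-batch of volume $V$. The batch lasts at most $x$ in local time, so it fits in the slot. Successive batches of one flow start $Nu>V/r$ apart in local time.

By Lemma 4, the traffic conforms and the divergence is at least $(V-B)/(Rt)-1$. The supremum over $V$ and $t$ is $\Lambda-1$.

*The case $B=b$.* Here
$$\frac{\Lambda R}{\lambda r}=\sup_{u>0}\min\Big\{N-\frac\beta u,\ \min_{(a,c)}\Big(a+\frac cu\Big)\Big\},$$
where $(a,c)$ ranges over $(1,\xi)$, $(\rho_n,\eta_n)$ and $(n,0)$. The first function increases to $N$ and the others are nonincreasing.

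If $a<N$, then $N-\beta/u$ meets $a+c/u$ at $u=(\beta+c)/(N-a)$, with value $(a\beta+Nc)/(\beta+c)$. If $a=N$, the functions do not meet, and this same expression equals $N$. The supremum is the least of the three values, which is (5). ∎

### D. Proof of Proposition 3

*Sufficiency.* Consider one IR, and regard the previous regulators of its flows as the upstream systems. By (6), every flow satisfies $b_f+r_f\psi(t)\le B_f+R_ft$ for $t\ge0$.

In the synchronized model, Lemma 2 gives $h_j(I_k)\le\psi(g(I_k))$. A segment with interval $I_k$ thus has weight at most $g(I_k)$. A chain in $[m,i]$ has weight at most $g([a_m,a_i])\le a_i-a_m+2\Delta$. Lemma 1 gives the bound $D+4\Delta$.

In the non-synchronized model, $h_j(I_k)\le\psi(h_0(I_k))$ by (2), so a chain has weight at most $h_0([a_m,a_i])$. Hence $E_i-h_0(a_i)\le\rho D+\eta$, and the delay is at most $\rho^2D+(1+\rho)\eta$, as in [1, Prop. 6].

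*Necessity.* Let $k$ be the least index at which (6) fails. By continuity, it fails at some $t>0$. The rates and bursts are nondecreasing up to index $k-1$, because (6) holds there and $\psi$ dominates the identity. Fix $V$ with
$$B_k+R_kt<V<B_{k-1}+R_{k-1}\psi(t).$$

Consider the symmetric hop with $P=1$, $(r,b)=(R_{k-1},B_{k-1})$ and $(R,B)=(R_k,B_k)$. As $n\to\infty$, $\varphi_n(\lambda t)\to\psi(t)$. We can therefore fix $n\ge2$ such that $V<\kappa(t)$ and $V\le R_0nt$. Appendix C gives a diverging trajectory for these values, and we choose its packets no larger than any burst of the cascade. If $k=1$, we are done.

If $k\ge2$, we reproduce this trajectory at the $k$th hop of a network. Give each of the $n$ flows a private path up to and including $\mathrm{Reg}_{k-1}$. For flow $j$, this regulator has the clock $h_j$ of the trajectory. All earlier clocks are TAI, and $S_1,\dots,S_{k-2}$ have zero delay.

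For each batch of the trajectory, the source sends the same packets as an $(R_0,B_0)$-batch, started $V/R_0$ before the slot. This traffic conforms by Lemma 4(a), since $V\le R_0nt$. It therefore crosses the first $k-2$ regulators without delay, and each batch enters $S_{k-1}$ before its slot begins.

Let $S_{k-1}$ hold each packet until its date in the trajectory. This preserves order and takes at most $V/R_0+t$. The input of $\mathrm{Reg}_{k-1}$ then conforms to $(R_{k-1},B_{k-1})$ on $h_j$, so it is not delayed. The $k$th hop thus receives the diverging trajectory. ∎

### E. Proof of Proposition 4

*Sufficiency.* Merging two consecutive segments of the same flow increases the weight of a chain. We may thus assume that consecutive segments belong to different flows.

Let segment $k$, for $1\le k\le K$, have flow $f_k$, system $j_k$ and interval $[\tau_k,\tau_k']$. Its weight is at most $h_{j_k}(\tau'_k)-h_{j_k}(\tau_k)-\delta_{f_k}$. The sum of these bounds equals
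$$h_{j_K}(\tau'_K)-h_{j_1}(\tau_1)-\frac{\delta_{f_1}+\delta_{f_K}}2+\sum_{k<K}\Big[h_{j_k}(\tau'_k)-h_{j_{k+1}}(\tau_{k+1})-\frac{\delta_{f_k}+\delta_{f_{k+1}}}2\Big].$$
Since $\tau'_k\le\tau_{k+1}$, the clock difference in a bracket is at most $\Delta$. It is at most $0$ if $j_k=j_{k+1}$. Every bracket is therefore nonpositive.

Including the empty chain, every chain in $[m,i]$ has weight at most $a_i-a_m+|2\Delta-\min_f\delta_f|^+$. Lemma 1 gives the delay bound.

*Necessity.* Let $f,f'$ violate the condition. All other flows are silent, and all other systems use TAI. Let $t$ be large.

If $f$ and $f'$ come from different systems, put $x=t+\Delta$. Since $\rho_2>1$, we have $x=\varphi_2(t)<2t$, and we use Lemma 3 for these two systems. If they come from the same system, put $x=t$ and let all clocks be TAI.

The two flows send batches in alternate slots, each in the slots where its clock advances by $x$. The volumes are $b_f+r_fx$ and $b_{f'}+r_{f'}x$. For large $t$, $B_f<b_f+r_fx\le2r_ft$, and likewise for $f'$. Lemma 4 applies with $w=x-(\delta_f+\delta_{f'})/2>t$. ∎

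### F. Proof of Proposition 5

Given positive integers $\pi_1,\dots,\pi_M$, call a word over $\{1,\dots,M\}$ *valid* if any two occurrences of each letter $f$ are at least $\pi_f$ positions apart. Pinwheel covering asks whether a valid word indexed by $\mathbb Z$ exists. This problem is NP-hard [9, Cor. 5.2].

Let $Q=\prod_f\pi_f$. A valid word of length $Q$ yields a covering, by the state-counting argument of [10]. Record, initially and after each position, the number of further positions for which each letter is barred. There are at most $Q$ such states, so one repeats. The word between the two occurrences can then be repeated periodically.

*Construction.* Put
$$t=\Delta+\frac{2\Delta-\eta}{\rho-1},\qquad c=\frac{\rho_2-1}2,\qquad R=1+c,$$
$$\theta=\min\Big\{\frac\Delta3,\ \frac{t-\Delta}{2\max_f\pi_f}\Big\},\qquad\varepsilon=\frac{c\theta}{2Q}.$$
Then $t>\Delta$, $0<c<\frac12$ and $2ct=\Delta-\eta_2$. Consequently,
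$$\min\{u+\Delta,\ \rho_2u+\eta_2\}=Ru+\Delta-ct-c|u-t|.\tag{8}$$

System 1 emits flows $1,\dots,M$. System 2 emits one flow, numbered $0$, with $\pi_0=1$. For every $f$, set
$$r_f=1,\quad R_f=R,\quad b_f=(2\pi_f-1)t-\Delta,\quad B_f=b_f+\Delta-ct-\varepsilon,$$
and $\ell_f=t-\Delta$. These numbers are computable in polynomial time. Since $ct\le\Delta/2$ and $\varepsilon<\Delta/2$, we have $B_f>b_f\ge\ell_f$.

*A covering implies instability.* Use Lemma 3 with $n=2$ and $x=t+\Delta$. Give the even slots to flow $0$, and assign the odd slots according to the covering. In each of its slots, flow $f$ sends a batch of volume $b_f+x=2\pi_ft$.

The batches of $f$ start at least $2\pi_ft$ apart in local time, so the traffic conforms. Every batch has weight $t+\varepsilon/R$. By Lemma 4, the divergence is positive.

*No covering implies stability.* Take any trajectory and any chain. For segment $k$, of flow $f$, use the following notation:

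- $V_k$ is its volume.
- $x_k$ is the length of its interval on the clock of its system.
- $u_k$ is the length of its interval on $\bar h$.
- $v_k$ is the length on $\bar h$ of the gap before the next segment, with $v_k=0$ for the last segment.

Define
$$\zeta_k=Rv_k+(b_f+x_k-V_k)+(Ru_k+\Delta-ct-x_k),$$
so that
$$V_k-B_f=R(u_k+v_k)+\varepsilon-\zeta_k.\tag{9}$$
The first two terms of $\zeta_k$ are nonnegative. With two systems, $|h_j-\bar h|\le\Delta/2$, so $x_k\le u_k+\Delta$. By Lemma 2 and (8), the third term is at least $c|u_k-t|$.

Call segment $k$ *good* if $\zeta_k<c\theta$. A good segment satisfies
$$v_k<\theta,\qquad V_k>b_f+x_k-\theta,\qquad|u_k-t|<\theta,$$
$$x_k-u_k>\Delta+c(u_k-t)-c\theta>\Delta-\theta.$$

Two consecutive good segments cannot come from the same system $j$. Otherwise $h_j-\bar h$ would rise by more than $\Delta-\theta$ over each of them and fall by less than $\theta$ between them. Its total rise would exceed $2\Delta-3\theta\ge\Delta$, which is impossible. So the systems alternate along any run of good segments.

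Suppose that flow $f$ occurs at positions $k$ and $k+2d$ of such a run. Let $Y$ be the advance of its clock between these two segments. Conformance gives
$$V_k+V_{k+2d}\le b_f+x_k+Y+x_{k+2d},$$
so $Y>b_f-2\theta$. There are $2d-1$ segments and $2d$ gaps in between, so
$$Y\le(2d-1)(t+\theta)+2d\theta+\Delta.$$
Together these give $2(\pi_f-d)t-2\Delta<(4d+1)\theta$. If $d<\pi_f$, then $2(t-\Delta)<4\pi_f\theta$, contrary to the choice of $\theta$.

The flows of system 1 in a run of good segments therefore form a valid word. As there is no covering, any $2Q$ consecutive segments include one that is not good.

Cut the chain into blocks of $2Q$ segments and a shorter remainder. The sum of $\varepsilon-\zeta_k$ is at most $2Q\varepsilon-c\theta=0$ on each block, and at most $c\theta$ on the remainder. By (9), a chain in $[m,i]$ has weight at most
$$\bar h([a_m,a_i])+\theta\le a_i-a_m+3\Delta.$$
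By Lemma 1, the delay is at most $D+5\Delta$. ∎

### G. Proof of Proposition 6

*Instability.* Put $t=(b+rJ)/((N-1)r)$, so that $Nrt=b+r(t+J)$. The inequality $R/r<W(J)$ is equivalent to $B+Rt<Nrt$. Since $\varphi_N(t)>t$, we can choose $x\in(t,\varphi_N(t))$ such that
$$V:=B+Rx\le Nrt.$$

Give the $N$ private regulators the clocks of Lemma 3, and let all other clocks be TAI. We arrange for regulator $j$ to receive an $(R,B)$-batch of volume $V$, on its own clock, starting at the beginning of each slot $k\equiv j\pmod N$. As $V/R\le Nt$, this traffic conforms and is not delayed there. At the common IR, each batch has weight $x>t$, so the delay diverges by Lemma 4(b).

It remains to produce these batches. The source sends the same packets as an $(r,b)$-batch, started $J$ before the slot. This conforms because $V/r\le Nt$. The private element must then delay the packet of cumulative size $c$ by
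$$J+\frac tx\cdot\frac{|c-B|^+}{R}-\frac{|c-b|^+}{r}.$$
This expression is nonincreasing in $c$, since $B\ge b$, $R\ge r$ and $x>t$. It equals $J$ at $c=0$, and it equals $J+t-(V-b)/r\ge0$ at $c=V$. The delays thus lie in $[0,J]$, and the packet order is preserved.

*Stability.* Proposition 1, applied to one flow with $z_f=1$, bounds the delay of each private hop by $J+4\Delta$. By (3), each source conforms to $(r,b+2r\Delta)$ in TAI. Each flow therefore leaves its private regulator conforming in TAI to $(r,b')$, where $b'=b+r(J+6\Delta)$.

We may thus view the common hop as a symmetric hop with one upstream system, whose clock is TAI, and with critical curve $\min\{Nrt,\ b'+rt\}$. As $R\ge r$, the condition of Proposition 2 needs checking only at the corner $t=b'/((N-1)r)$. There it reads $R/r\ge W(J+6\Delta)$. ∎

### H. Proof of Proposition 7

The upper bound follows from [1, Prop. 9], or from Proposition 4. For the lower bound, prescribe the clock offsets as follows.

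| True time $\tau$ | $0$ | $D$ | $2D$ | $3D$ |
|---|---|---|---|---|
| $h_1(\tau)-\tau$ | $-\Delta$ | $0$ | $\Delta$ | $0$ |
| $h_0(\tau)-\tau$ | $0$ | $\Delta$ | $0$ | $-\Delta$ |

Interpolate linearly, and keep the offsets constant outside $[0,3D]$. Condition (3) holds at the four listed times, hence everywhere. All slopes lie in $[1-\Delta/D,\ 1+\Delta/D]$. Their ratios are at most $\rho$ by the assumption on $D$, so (2) holds.

At true time $0$, the source starts an $(r,b)$-batch of volume $b+r(2D+2\Delta)$. Its last packet is sent at true time $2D$. Its first packet reaches the regulator when $h_0$ reads $D+\Delta$.

By (1), the last packet is released no earlier than the reading $3D+3\Delta$, which occurs at true time $3D+4\Delta$. Its delay is thus at least $D+4\Delta$. ∎
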